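# A Square Law for Invariant Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant representation learning seeks an encoding that predicts a target and is independent of a semantic attribute. The optimal trade-off has a closed form when independence is weakened to mean independence. For true independence, two questions remain: 1) *How much of the optimal utility can an efficient algorithm attain?* and 2) *How does this amount grow with the running time?* We answer both for squared-error and kernel utilities, without distributional assumptions. If the best invariant representation of $n$ samples retains a fraction $v$ of the predictable variance, a linear program of size $n^{O(k)}$ finds an exactly invariant one that retains $kv^2/(1+(k-1)v)$. Our main result is a matching lower bound. Unless 3SAT formulas of length $m$ can be decided in time $2^{m^{1-\Omega(1)}}$, this guarantee is impossible in time $n^{O(k^{1-\delta})}$. Moreover, polynomial time attains $v^2$ but not $v^{2-\delta}$, even if substantial leakage is permitted. For an attribute with $K$ values, the best approximation ratio is $K^{1/2\pm o(1)}$. The results also determine the exponent of approximation schemes for high-dimensional Wasserstein barycenters, up to a subpolynomial factor.

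## 1 Introduction

Fairness, privacy and domain generalization all call for representations that discard a specified attribute. An encoder maps data $X$ to a representation $Z$, which should predict a target $Y$ and reveal little about a semantic attribute $S$. When $Y$ and $S$ are dependent, these goals compete.

Sadeghi, Dehdashtian and Boddeti (2022) asked for the exact trade-off over all encoders, and for an algorithm that attains it. They solved a kernelized version by a single eigenvalue problem. Their dependence measure vanishes when $\mathbb E[Z\mid S]$ is constant, and they pass from this to independence by assuming approximate normality. This paper determines what can be attained without that assumption.

Let $U(Z)\in[0,1]$ be the fraction of the predictable variance of the target that can be recovered from $Z$ (see Section 3).

**Definition 1.** The exact trade-off is
$$T(\epsilon):=\sup\{U(Z):\ \mathrm{Dep}(Z,S)\le\epsilon\},$$
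where the supremum is over all encoders. Its value under total invariance, $Z\perp S$, is denoted by $T_0$.

Our answers are expressed through the function
$$g_k(v):=\frac{kv^2}{1+(k-1)v},\qquad k=1,2,\dots,$$
which increases with $k$ from $v^2$ to $v$.

**Summary of Contributions:** i) We show that a convex program on $k+1$ copies of the input gives a feasible encoder of utility $g_k(T(\epsilon))$. This uses a standard sampling idea. ii) As our main result, we prove that at total invariance both the square $g_1(v)=v^2$ and the running time for $g_k$ are essentially optimal (Theorem 4). iii) We identify $\sqrt K$ as the approximation threshold for $K$ groups. iv) Assuming only $\mathrm P\ne\mathrm{NP}$, we exclude every constant approximation ratio. v) We obtain a nearly tight time bound for approximating Wasserstein barycenters. On all our hard instances, the eigenvalue solution reports that invariance costs nothing.

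## 2 Related Work

### 2.1 Trade-Offs in Invariant Representation Learning

**Closed Forms:** Zhao et al. (2022) and Sadeghi et al. (2022) give spectral formulas for criteria based on conditional means. Kramkov and Sîrbu (2022) characterize the optimum of indefinite quadratic objectives of conditional means by duality.

**True Independence:** When $S$ is observed, optimal invariant regression is a Wasserstein barycenter problem (Chzhen et al., 2020; Le Gouic et al., 2020). Divol and Gaucher (2024) treat an unobserved binary $S$. For finite alphabets, Rassouli and Gündüz (2018) give linear programs indexed by extreme posteriors, of which there may be exponentially many.

### 2.2 Computational Complexity

Barycenters can be computed in polynomial time in fixed dimension (Altschuler and Boix-Adserà, 2021), and within a factor of two in any dimension (Borgwardt, 2022). The closest earlier lower bound is due to Altschuler and Boix-Adserà (2022). They prove NP-hardness and exclude algorithms polynomial in both the input size and the inverse accuracy. Bruno and Vaccaro (2026) prove that the privacy funnel is hard to approximate within an inverse-polynomial additive error. Both results concern very high accuracy. Neither excludes an efficient algorithm that always retains 99% of the optimal utility.

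### 2.3 Agreement Tests and Zero Knowledge

Our reduction splits a constraint system into large overlapping blocks, as in Dinur and Manurangsi (2018) and Manurangsi (2020). Comparing blocks on subspaces follows Impagliazzo et al. (2012). The use of approximate transitivity goes back to Raz and Safra (1997).

Agreement testing alone does not suffice here. An encoder must handle every sample, so the good solutions must together reproduce a data distribution that is written down without knowing any solution. We arrange this with a zero-knowledge gadget in the style of Kilian (1988) and Dwork et al. (1992). Feige and Kilian (1998) used zero knowledge for a related purpose in graph coloring.

## 3 Problem Setting

### 3.1 Notation

We write $[K]=\{1,\dots,K\}$ and $\mathbb F_q$ for the field with $q$ elements. Norms and inner products are Euclidean or Hilbertian. All random variables take values in standard Borel spaces.

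### 3.2 Problem Setup

Let $\phi$ map the target into a separable Hilbert space, with $\mathbb E\|\phi(Y)\|^2<\infty$. The identity map gives squared error, and a kernel feature map gives a kernel utility. Taking $Y=X$ gives the unsupervised problem. Put
$$M=M(X):=\mathbb E[\phi(Y)\mid X]-\mathbb E\phi(Y),\qquad \sigma^2:=\mathbb E\|M\|^2>0 .$$
An encoder is a Markov kernel from $X$ to $Z$, or equivalently a Borel function of $X$ and independent noise. Its utility is
$$U(Z):=\sigma^{-2}\,\mathbb E\big\|\mathbb E[M\mid Z]\big\|^2 .$$
Thus the least squared error in predicting $\phi(Y)$ from $Z$ exceeds the Bayes error by $\sigma^2(1-U(Z))$.

A *dataset* $\mathbf D$ consists of $n$ samples with distinct inputs, their attributes in $[K]$, and the rational Gram matrix of their targets. It carries the uniform distribution, so $Y$ and $S$ are functions of $X$. Its length in bits is $|\mathbf D|$.

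**Assumption 1.** There is no $\eta>0$ for which 3SAT on formulas of length $m$ can be decided in time $2^{O(m^{1-\eta})}$.

This is the Satisfiability Hypothesis of Stearns and Hunt (1990), also known as Weak ETH. The stronger Exponential Time Hypothesis was reported to be refuted in October 2026; see MIT Hardness Group et al. (2026). We use neither it nor its gap version. Our reductions are deterministic, so the randomized version of Assumption 1 gives the same bounds for randomized algorithms.

## 4 Choice of Dependence Measure

**Assumption 2.** $\mathrm{Dep}(Z,S)\ge0$ depends only on the law of $(Z,S)$, vanishes exactly when $Z\perp S$, and does not increase under randomized post-processing of $Z$.

Examples are mutual information, $\chi^2$-information, total variation from the product law, and maximal correlation. The value $T_0$ is the same for every measure that characterizes independence, including HSIC with characteristic kernels. To permit leakage in our lower bounds, we use the adversary's best guessing probability,
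$$\pi(Z):=\mathbb E\max_i\mathbb P[S=i\mid Z].$$
If $S$ is uniform on $[K]$ and $Z\perp S$, then $\pi(Z)=1/K$.

At total invariance and without regularization, the problem of Sadeghi et al. (2022) maximizes $\sum_j\|\mathbb E f_j(X)M\|^2$ over orthonormal functions with $\mathbb E[f_j(X)\mid S]=0$. Let $P$ be the orthogonal projection of $L^2(X)$ onto the functions satisfying this constraint, applied to each coordinate of $M$. Over all square-integrable encoders, the normalized optimum is
$$T_{\rm spec}:=\sigma^{-2}\,\mathbb E\|PM\|^2 .$$

**Lemma 1.** $T_0\le T_{\rm spec}$.

*Proof.* Let $Z\perp S$, $R=\mathbb E[M\mid Z]$ and $F=\mathbb E[R\mid X]$. Then $\mathbb E[F\mid S]=\mathbb E[R\mid S]=0$. Hence $\mathbb E\|R\|^2=\mathbb E\langle F,M\rangle=\mathbb E\langle F,PM\rangle$. Now use Cauchy–Schwarz and $\mathbb E\|F\|^2\le\mathbb E\|R\|^2$. ∎

## 5 Efficiently Attainable Trade-Off

### 5.1 Encoders

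Consider an exchangeable law of $(X_0,\dots,X_k)$ in which $X_0$ has the law of $X$. It defines an encoder from $X=X_0$ to $W=(X_1,\dots,X_k)$. Let $c_k(\epsilon)$ be the supremum of
$$c:=\sigma^{-2}\,\mathbb E\langle M(X_0),M(X_1)\rangle$$
over those laws for which $\mathrm{Dep}(W,S)\le\epsilon$.

**Theorem 2.** Under Assumption 2, for every distribution of $(X,Y,S)$, a feasible law of value $c\ge0$ has $U(W)\ge g_k(c)$. Moreover,
$$g_k(c_k(\epsilon))\le T(\epsilon)\le c_k(\epsilon),\qquad 1-g_k(c_k(\epsilon))\le(1+1/k)\,(1-T(\epsilon)).$$
In particular, $T(\epsilon)=\lim_k c_k(\epsilon)$. On a dataset, an exactly invariant encoder of utility at least $g_k(T_0)$ can be computed in time $|\mathbf D|^{O(k)}$.

*Proof.* The idea is to replace a representation by $k$ samples from its posterior. See Appendix A. ∎

The program is convex whenever Dep is convex in the encoder, and it is linear at $\epsilon=0$.

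**Theorem 3.** On a dataset with $K$ groups, one can construct in polynomial time a sampler for an exactly invariant encoder of utility at least $T_0/\sqrt K$, and compute its utility.

*Proof.* We take the best of $K+1$ simple couplings of the groups. See Appendix A. ∎

### 5.2 Matching Lower Bounds

The following theorem is our main result.

**Theorem 4.** Suppose Assumption 1 holds, and let $0<\delta<1$. The following statements hold even for datasets with equally large groups, targets $\phi(Y)=Y\in\{-1,0,1\}^d$, and $T_{\rm spec}=1$. The numbers $v,k,\eta$ are part of the input.

1. *Square law.* No polynomial-time algorithm distinguishes $T_0\ge v$ from the case in which every $Z$ with $\pi(Z)\le K^{-\delta}$ has $U(Z)<v^{2-\delta}$.
2. *Number of groups.* No polynomial-time algorithm approximates $T_0$ within a factor $O(K^{1/2-\delta})$.
3. *Running time.* No algorithm with running time $|\mathbf D|^{O(k^{1-\delta})}$ distinguishes $T_0\ge v$ from $T_0<g_k(v)$. This holds even when $v=\Theta(k^{-r})$, for any fixed integer $r\ge1$.
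4. *Accuracy.* No algorithm with running time $|\mathbf D|^{O((1/\eta)^{1-\delta})}$ approximates $T_0$ within an additive error $\eta$, or $1-T_0$ within a factor $1+\eta$.

The utility and leakage of an explicitly listed encoder can be evaluated in polynomial time, so these bounds also apply to finding encoders. By the first statement, the square cannot be improved even if the learner may leak a fraction $1-\delta$ of the min-entropy of $S$.

Theorem 4 follows from one unconditional reduction, which starts from the following known result.

**Gap coloring** (Dinur, 2007, with the linear-size reductions of Papadimitriou and Yannakakis, 1991, and Bogdanov et al., 2002). There are constants $\Delta$ and $\xi_0>0$, and a polynomial-time map from 3SAT formulas of length $m$ to graphs with $N\le m\,\mathrm{polylog}\,m$ edges and degree at most $\Delta$. Satisfiable formulas give 3-colorable graphs. Unsatisfiable formulas give *far* graphs, in which every 3-coloring has at least $\xi_0N$ monochromatic edges.

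**Theorem 5.** Fix integers $r\ge1$ and $L\ge3$. There are constants $C$ and $\gamma\in(0,1)$ with the following property. Let $q\ge C$ be a power of two, and put $K=q^L$ and $v=q^{-r}$. From a graph of degree at most $\Delta$ with $N\ge q^{16L+1}$ edges, one can construct in time $2^{CN/q}$ a dataset with $K$ groups, of the kind described in Theorem 4, such that:

- If the graph is 3-colorable, then $T_0\ge v$.
- If the graph is far, then every representation $Z$ satisfies, with $\pi=\pi(Z)$,
$$U(Z)\le\frac{v}{1+\gamma q^{r-1}}+\pi+Cv\left(\sqrt{q\pi}+q^2\pi\right).\tag{1}$$

*Proof.* Each group consists of assignments to about a fraction $1/q$ of a constraint system. Assignments from different groups have correlation $v$ when they agree, and $O(qv^2)$ when they disagree substantially. For a far graph, few pairs can nearly agree. Appendices B and C give the complete proof, and Appendix D derives Theorem 4. ∎

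A weaker conclusion needs only the usual assumption.

**Theorem 6.** It is NP-hard to approximate $T_0$ within any constant factor.

*Proof.* We combine the same constraint system with parallel repetition. See Appendix E. ∎

### 5.3 Wasserstein Barycenters

**Corollary 7.** For finitely supported measures $\mu_1,\dots,\mu_K$ on $\mathbb R^d$, given by a dataset $\mathbf D$ with equally large groups, the barycenter cost $\min_\nu\frac1K\sum_iW_2^2(\mu_i,\nu)$ can be approximated within a factor $1+\eta$ in time $|\mathbf D|^{O(1/\eta)}$. Under Assumption 1, time $|\mathbf D|^{O((1/\eta)^{1-\delta})}$ is impossible for every $\delta\in(0,1)$.

*Proof.* The cost equals $\sigma^2(1-T_0)$, as shown in Appendix A. Apply Theorems 2 and 4. ∎

## 6 Conclusion

Without a normality assumption, the optimal invariant utility and the efficiently attainable one are different quantities. Polynomial time guarantees the square of the optimum, and time $|\mathbf D|^{O(k)}$ guarantees $g_k$ of it. Under Assumption 1, neither statement can be substantially improved.

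The lower bounds are worst-case results for quadratic utilities and targets of growing dimension. In the instances behind Theorem 4, $v$ decreases as a power of $1/\log n$. We do not exclude subpolynomial savings in the exponent $k$, and we leave open whether the square law follows from $\mathrm P\neq\mathrm{NP}$ alone.

## Appendix A. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We use the sampling argument of Maurey and of Inaba et al. (1994).

Let $Z$ be feasible. Given $Z$, draw $X_1,\dots,X_k$ from the posterior of $X$, independently of each other and of $(X,Y,S)$. Then $(X,X_1,\dots,X_k)$ is exchangeable and has value $c=U(Z)$. It is feasible because $W$ is a post-processing of $Z$. Hence $T(\epsilon)\le c_k(\epsilon)$.

Conversely, take a feasible law of value $c\ge0$, and put $R=\sum_{j=1}^kM(X_j)$. Exchangeability gives
$$\mathbb E\langle \mathbb E[M\mid W],R\rangle=kc\,\sigma^2,\qquad \mathbb E\|R\|^2=k(1+(k-1)c)\,\sigma^2 .$$
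By Cauchy–Schwarz, $U(W)\ge g_k(c)$. The function $g_k$ is continuous and increasing on $[0,1]$, and
$$1-g_k(c)=(1-c)\Big(1+\frac{c}{1+(k-1)c}\Big)\le(1-c)(1+1/k).$$
This proves the stated inequalities.

On a dataset, the law has $n^{k+1}$ entries. Exchangeability, the marginal condition and $W\perp S$ are linear constraints on these entries, and the objective is linear. ∎

**Proof of Theorem 3.** Let $p_i=\mathbb P[S=i]$. For a coupling $(X_1,\dots,X_K)$ of the laws of $X$ given $S=i$, put
$$R_i=p_i\big(M(X_i)-\mathbb E[M\mid S=i]\big),\qquad R=\sum_iR_i=\sum_ip_iM(X_i).$$
Draw $S$ independently of the tuple, and set $X=X_S$. The tuple is then an invariant representation with utility $\mathbb E\|R\|^2/\sigma^2$.

Conversely, let $Z\perp S$. Given $Z$, draw the $X_i$ independently from the laws of $X$ given $(Z,S=i)$. This is a coupling with $\mathbb E[R\mid Z]=\mathbb E[M\mid Z]$. By Jensen's inequality,
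$$\sigma^2T_0=\max_{\text{couplings}}\mathbb E\|R\|^2.\tag{2}$$
When $\phi(Y)=Y$, the barycenter cost is the minimum over couplings of $\mathbb E\sum_ip_i\|M(X_i)-R\|^2=\sigma^2-\mathbb E\|R\|^2$ (Agueh and Carlier, 2011). It therefore equals $\sigma^2(1-T_0)$.

The *star coupling at $j$* couples each $X_i$ with $X_j$ so as to maximize $\mathbb E\langle R_i,R_j\rangle$, conditionally independently given $X_j$. Such couplings are also used by von Lindheim (2023). Each is found by solving transport problems, and its value is determined by its pairwise marginals.

Let $b$ be the largest value of $\mathbb E\|R\|^2$ among the $K$ star couplings and the independent coupling. Put $\tau_j^2=\mathbb E\|R_j\|^2$. The independent coupling gives $\sum_j\tau_j^2\le b$. Therefore
$$\sigma^2T_0=\sum_j\mathbb E_{\rm opt}\langle R,R_j\rangle\le\sum_j\mathbb E_{{\rm star}\,j}\langle R,R_j\rangle\le\sqrt b\sum_j\tau_j\le\sqrt K\,b.\qquad∎$$

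## Appendix B. A Constraint System with Known Local Distributions

Fix $\ell\ge3$ and a graph with $N$ edges, degree at most $\Delta$, and no isolated vertices. Constants in this appendix depend only on $\ell$ and $\Delta$.

We introduce *symbols* with values in $\mathbb F_3$. A vertex $u$ has shares $\alpha_{u,c}$, indexed by columns $c\in\mathbb Z_\ell$. For each row $\tau\in[\ell]$, an edge $e=(u,u')$ has a sign $s_{e,\tau}\in\{\pm1\}$ and masks $\rho_{e,\tau,c}$. The edge also has symbols $z_{e,\tau,c}$ for $0\le\tau\le\ell$. These are subject to the conditions
$$z_{e,0,c}=\alpha_{u,c}-\alpha_{u',c},\tag{3}$$
$$z_{e,\tau,c}=s_{e,\tau}z_{e,\tau-1,c}+\rho_{e,\tau,c}-\rho_{e,\tau,c-1},\tag{4}$$
$$\textstyle\sum_cz_{e,\ell,c}\ne0.\tag{5}$$

Each individual condition is called a *cell*. A value of a cell is a setting of its own symbols that satisfies it. For every two cells that share a symbol, we impose one *constraint*: they must agree on all their shared symbols. Each cell lies in at least one and at most $O(1)$ constraints, so there are $N'=\Theta(N)$ constraints.

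The *star* of a vertex is the set of all cells of its incident edges. A set of cells is *sparse* if it contains fewer than $\ell$ cells of every star.

**Lemma 8.**

(a) An assignment to the cells that violates $j$ constraints yields a 3-coloring with at most $2j$ monochromatic edges.

(b) Every sparse set $V$ has a distribution $\nu_V$ on assignments to $V$ that satisfy all constraints within $V$. It is the law of a polynomial-time function of a uniform seed in $[6]^{O(|V|)}$. No coloring is needed to compute this function.

(c) If the graph is 3-colorable, there is a single random assignment $A$ to all cells such that $A|_V\sim\nu_V$ for every sparse $V$.

*Proof.* (a) Color $u$ by $\sum_c\alpha_{u,c}$, reading the shares from one fixed incident edge. Suppose that no cell of $e$ lies in a violated constraint. Then its symbols have consistent values, and its shares agree with those used for the coloring. Summing (3) and (4) over $c$ shows that the sum in (5) is, up to sign, the difference of the two colors. So $e$ is properly colored.

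(b) For each edge choose a row $\tau_e\in[\ell]$ none of whose cells (4) lies in $V$. Sparsity makes this possible. Draw all shares, signs and masks independently and uniformly. Compute the symbols $z$ by (3) and (4), except that $(z_{e,\tau_e,c})_c$ is drawn afresh, uniformly among vectors with nonzero sum.

All conditions outside the rows $\tau_e$ then hold, including (5). Let $\nu_V$ be the law of the resulting values on $V$. Each cell depends on $O(1)$ independent draws. Each draw is uniform on a set of size $2$, $3$ or $2\cdot3^{\ell-1}$. This gives the claim about seeds.

(c) Take a proper coloring. Draw the shares of each vertex uniformly, subject to their sum being its color. Draw signs and masks uniformly, and apply (3) and (4) in all rows. Condition (5) holds, so this defines $A$.

Fix a sparse $V$. The input to row $\tau_e$ has nonzero sum. The sign of that row makes the output sum uniform on $\{\pm1\}$, and its mask differences are uniform among vectors with sum zero. Hence the outputs of the rows $\tau_e$ are uniform among vectors with nonzero sum. They are independent of each other, of the shares, and of the signs and masks of all other rows. The signs and masks of the rows $\tau_e$ occur in no cell of $V$.

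Thus $A|_V$ is generated as in (b), except for the conditioning on the sums of the shares. In that procedure, a cell before row $\tau_e$ depends only on shares in its own column, and a later cell depends on no shares. So $V$ uses fewer than $\ell$ shares of each vertex. These shares are independent and uniform with or without the conditioning. ∎

We next turn these distributions into data. Let $V_1,\dots,V_K$ be sparse sets. For each $a\in\operatorname{supp}\nu_{V_i}$, let $\mathbf y_{i,a}$ be a nonzero vector with nonnegative coordinates.

Let $X$ be a uniform triple consisting of a group $i\in[K]$, a seed, and a sign $\zeta\in\{\pm1\}$. The seed length is the same for all groups. If the seed produces $a\sim\nu_{V_i}$, set
$$S=i,\qquad Y=\zeta\,\mathbf y_{i,a}.\tag{6}$$
Then $M=Y$ and $\mathbb E[Y\mid S]=0$, so $T_{\rm spec}=1$.

**Lemma 9.** For the dataset (6):

(a) If the graph is 3-colorable, then $\sigma^2T_0\ge\mathbb E\big\|\frac1K\sum_i\mathbf y_{i,A|_{V_i}}\big\|^2$.

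(b) For any encoder and almost every $z$, put $w_i=\mathbb P[S=i\mid Z=z]$. There are $a_i\in\operatorname{supp}\nu_{V_i}$ with $\|\mathbb E[Y\mid Z=z]\|^2\le\|\sum_iw_i\mathbf y_{i,a_i}\|^2$.

*Proof.* (a) By Lemma 8(c), the restrictions of $A$ with a common uniform sign couple the groups; each seed is drawn conditionally on its assignment. Apply (2).

(b) The vector $\mathbb E[Y\mid Z=z]$ is a convex combination of vectors $\sum_iw_i\zeta_i\mathbf y_{i,a_i}$. One of them has at least its norm. Since all coordinates of the $\mathbf y_{i,a}$ are nonnegative, setting every $\zeta_i=1$ cannot decrease the norm. ∎

## Appendix C. Proof of Theorem 5

Use Appendix B with $\ell=L+1$. Constants now depend only on $r,L,\Delta,\xi_0$, and $q$ is sufficiently large.

### C.1 Blocks

Let $\Lambda=\mathbb F_q^{4L}$ and identify $[K]$ with $\mathbb F_K$. Regard $\theta_i=(1,i,i^2,i^3)\in\mathbb F_K^4$ as a vector in $\Lambda$. Any four of these vectors are linearly independent over $\mathbb F_K$, and hence over $\mathbb F_q$. Put
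$$B_i=\{x\in\Lambda:\theta_i\cdot x=0\}.$$
For uniform $x$, the events $\{x\in B_i\}$ have probability $1/q$ and are 4-wise independent.

Give the cells $\ell$-wise independent uniform labels in $\Lambda$. Orient each constraint arbitrarily, so that it has an ordered pair of labels. Call a vertex *exposed* if some $B_i$ contains the labels of $\ell$ cells of its star. We want two properties:

- Every pair of labels carries at most $2N'/|\Lambda|^2$ constraints.
- Only $O(N/q)$ vertices are exposed.

The number of constraints on a given pair has mean $N'/|\Lambda|^2$. Its variance is $O(N'/|\Lambda|^2)$, because $\ell\ge4$ and each constraint shares a cell with only $O(1)$ others. By Chebyshev's inequality and a union bound, the first property fails with probability $O(|\Lambda|^4/N')=O(1/q)$.

A vertex is exposed with probability $O(Kq^{-\ell})=O(1/q)$. By Markov's inequality, the second property holds with probability at least $2/3$.

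Hence some labeling has both properties. We find one in time $N^{O(1)}$ by enumerating the standard $\ell$-wise independent family, given by polynomials of degree less than $\ell$ over a binary field.

Delete all edges at exposed vertices, together with their cells. This removes at most $\xi_0N/2$ edges. Let $V_i$ be the set of remaining cells whose labels lie in $B_i$. Then $V_i$ is sparse. Every cell lay in some constraint, so the first property gives $|V_i|\le4N'/q$.

If the original graph is far, Lemma 8(a) shows that every assignment violates at least $\xi_0N/4$ remaining constraints. By the first property, there is a constant $\xi\in(0,1)$ such that
$$\text{every assignment violates a constraint on at least }\xi|\Lambda|^2\text{ pairs of labels.}\tag{7}$$

### C.2 The Dataset

For an assignment $a$ to $V_i$ and $x\in B_i$, let $a(x)$ be its restriction to the cells labeled $x$. For $t=(x_1,\dots,x_r)\in B_i^r$, let $a[t]$ be its restriction to the cells with labels in $\operatorname{span}(t)$. Using a separate standard basis vector for each pair $(t,a[t])$ that occurs, define
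$$\mathbf y_{i,a}=\sum_{t\in B_i^r}\mathbf e_{t,\,a[t]} .$$
Form the dataset (6). It has $2K\cdot6^{O(N/q)}$ samples and can be written down in time $2^{O(N/q)}$. All targets have squared norm $\sigma^2=(|\Lambda|/q)^r$.

For $i\ne j$ we have $|B_i\cap B_j|^r=v\sigma^2$. Therefore
$$\sigma^{-2}\langle\mathbf y_{i,a},\mathbf y_{j,a'}\rangle=v\cdot\mathbb P_{t\in(B_i\cap B_j)^r}\big[a[t]=a'[t]\big].\tag{8}$$
For restrictions of a single assignment, the probability in (8) is one. By Lemma 9(a), a 3-colorable graph gives $T_0\ge v$.

### C.3 Disagreeing Assignments Have Small Correlation

From now on, the graph is far. Fix any $a_i\in\operatorname{supp}\nu_{V_i}$ for $i\in[K]$, and define
$$D_{ij}=\{x\in B_i\cap B_j:a_i(x)\ne a_j(x)\},\qquad d_{ij}=\frac{|D_{ij}|}{|B_i\cap B_j|}.$$
In particular, $d_{ii}=0$.

Let $i\ne j$ and let $t$ be uniform in $(B_i\cap B_j)^r$. The $q^{r-1}$ points $x_1+c_2x_2+\dots+c_rx_r$, with $c_2,\dots,c_r\in\mathbb F_q$, are uniform in $B_i\cap B_j$ and pairwise independent. Let $Q$ count those that lie in $D_{ij}$.

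Then $\mathbb EQ=q^{r-1}d_{ij}$ and $\mathbb EQ^2\le\mathbb EQ+(\mathbb EQ)^2$. By Cauchy–Schwarz, $\mathbb P[Q=0]\le1/(1+\mathbb EQ)$. Agreement on $t$ forces $Q=0$, so (8) gives
$$\sigma^{-2}\langle\mathbf y_{i,a_i},\mathbf y_{j,a_j}\rangle\le\frac v{1+q^{r-1}d_{ij}}.\tag{9}$$

### C.4 Few Pairs Nearly Agree

**Lemma 10.** Every probability vector $\mu$ on $[K]$ satisfies
$$\xi\le8\sum_{j,l}\mu_j\mu_ld_{jl}+8q^2\|\mu\|^2 .$$

*Proof.* For independent uniform $x,x'\in\Lambda$, put
$$f(x)=q\sum_j\mu_j\mathbf 1[x\in B_j],\qquad f(x,x')=q^2\sum_j\mu_j\mathbf 1[x,x'\in B_j].$$
Both have mean one. By pairwise independence, their variances are at most $q\|\mu\|^2$ and $q^2\|\mu\|^2$. Call $(x,x')$ *covered* if $f(x)$, $f(x')$ and $f(x,x')$ are all at least $1/2$. By Chebyshev's inequality, the fraction of uncovered pairs is at most $4(2q+q^2)\|\mu\|^2\le8q^2\|\mu\|^2$.

Define a random global assignment $\hat a$ as follows. For each $x$ with $f(x)>0$, draw $l$ from $\mu$ conditioned on $x\in B_l$, and set $\hat a(x)=a_l(x)$. Assign the other cells arbitrarily.

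Fix a covered pair, and independently draw $j$ from $\mu$ conditioned on $x,x'\in B_j$. The assignment $a_j$ satisfies every constraint on this pair. So $\hat a$ can violate one only if it differs from $a_j$ at $x$ or at $x'$. This has probability at most
$$4q^3\sum_{j,l}\mu_j\mu_l\big(\mathbf 1[x\in D_{jl},\,x'\in B_j]+\mathbf 1[x'\in D_{jl},\,x\in B_j]\big).$$
Each indicator has average $q^{-3}d_{jl}$ over all $(x,x')$. Hence the expected fraction of pairs with a violated constraint is at most the right-hand side of the lemma. By (7), it is at least $\xi$. ∎

Set $\gamma=\xi/80$. Write $i\sim j$ if $i\ne j$ and $d_{ij}\le\gamma$.

**Lemma 11.** Let $w$ be a probability vector on $[K]$ with largest entry $w_*$. Then
$$h:=\sum_{i,j:\,i\sim j}w_iw_j\le C\big(\sqrt{qw_*}+q^2w_*\big).$$

*Proof.* For distinct $i,j,l$, write the density of $D_{ij}$ within $B_i\cap B_j\cap B_l$ as $d_{ij}+e_{ij|l}$. For $x$ uniform in $B_i\cap B_j$,
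$$e_{ij|l}=\mathbb E\big[\mathbf 1_{D_{ij}}(x)\,(q\mathbf 1_{B_l}(x)-1)\big].$$
By 4-wise independence, the functions $q\mathbf 1_{B_l}-1$ with $l\notin\{i,j\}$ are orthogonal on $B_i\cap B_j$. Each has squared norm $q-1$. Bessel's inequality gives
$$\sum_{l\notin\{i,j\}}e_{ij|l}^2\le q.\tag{10}$$

Within $B_i\cap B_j\cap B_l$ we have $D_{jl}\subseteq D_{ij}\cup D_{il}$. Suppose that $j\sim i$, $l\sim i$ and $j\neq l$. Using $|e|\le\gamma+e^2/\gamma$ three times, we obtain
$$d_{jl}\le5\gamma+\gamma^{-1}\big(e_{ij|l}^2+e_{il|j}^2+e_{jl|i}^2\big).$$
Put $h_i=\sum_{j\sim i}w_j$, so that $h=\sum_iw_ih_i$. Multiply the last inequality by $w_iw_jw_l$, sum, and use (10):
$$\sum_iw_i\sum_{j,l\sim i}w_jw_ld_{jl}\le5\gamma\sum_iw_ih_i^2+\frac{3qw_*}{\gamma}.\tag{11}$$

If $h_i>0$, apply Lemma 10 to $\mu_j=w_j\mathbf 1[j\sim i]/h_i$. This gives
$$\xi h_i^2\le8\sum_{j,l\sim i}w_jw_ld_{jl}+8q^2w_*h_i,$$
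which also holds if $h_i=0$. Average over $i$ with weights $w_i$, and insert (11). Since $40\gamma=\xi/2$,
$$\frac\xi2h^2\le\frac\xi2\sum_iw_ih_i^2\le\frac{24qw_*}\gamma+8q^2w_*h .$$
Solving this quadratic inequality proves the lemma. ∎

### C.5 Completion of the Proof

Take any encoder and a value $z$, and let $w$ and the $a_i$ be as in Lemma 9(b). Expand $\sigma^{-2}\|\sum_iw_i\mathbf y_{i,a_i}\|^2$ into three kinds of terms.

- The diagonal terms contribute $\|w\|^2\le w_*$.
- The pairs $i\sim j$ contribute at most $vh$, by (8).
- The remaining pairs contribute at most $v/(1+\gamma q^{r-1})$, by (9).

Apply Lemma 11 and average over $z$. Since $\mathbb Ew_*=\pi$ and $\mathbb E\sqrt{w_*}\le\sqrt\pi$, we obtain (1). ∎

## Appendix D. Proof of Theorem 4

Given a formula of length $m$, form its gap coloring graph. We may assume that $N$ is large. For the fixed $r$ and $L$ chosen below, let $q$ be the largest power of two with $q^{16L+1}\le N$, and apply Theorem 5.

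An algorithm with running time $|\mathbf D|^{O(q^{1-\delta})}$, and in particular a polynomial-time algorithm, then takes time
$$2^{O(Nq^{-\delta})}=2^{O(N^{1-\delta/(16L+1)})}=2^{m^{1-\Omega(1)}} .$$
By Assumption 1, it cannot separate colorable graphs from far graphs. It remains to check that each task in the theorem does separate them. Colorable graphs always give $T_0\ge v$.

For $r\ge2$ we have $vq^2\le1$, $vq^{1-r}=qv^2$, and $2v\sqrt{q\pi}\le qv^2+\pi$. So for far graphs, (1) implies
$$U(Z)\le C'\big(qv^2+\pi(Z)\big).\tag{12}$$

**Statement 1.** Choose integers $r>1/\delta$ and $L\ge2r/\delta$. If $\pi(Z)\le K^{-\delta}$, then $\pi(Z)\le v^2$. By (12), $U(Z)\le2C'v^{2-1/r}$, which is less than $v^{2-\delta}$ for large $q$.

**Statement 2.** Take $r\ge2$ and $L=2r-1$. An invariant representation has $\pi=1/K=qv^2$, so far graphs give
$$T_0\le2C'qv^2.\tag{13}$$
The ratio between the two cases is at least $K^{(r-1)/(2r-1)}/(2C')$. For large $r$, the exponent exceeds $1/2-\delta$.

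**Statement 3.** If $r\ge2$, use (13) and $k=\lceil5C'q\rceil$. For large $q$ we have $kv\le1$, so $g_k(v)\ge kv^2/2>2C'qv^2$.

If $r=1$, take $L=3$. For far graphs and large $q$, inequality (1) with $\pi=q^{-3}$ gives
$$T_0\le\frac v{1+\gamma}+O(v/q)\le\frac v{1+\gamma/2}.\tag{14}$$
With $k=\lceil3q/\gamma\rceil$, we have $g_k(v)\ge v/(1+1/(kv))\ge v/(1+\gamma/3)$, which exceeds the bound in (14). In both cases $k=\Theta(q)$ and $v=\Theta(k^{-r})$.

**Statement 4.** In the setting of (14), the two cases differ by at least $\gamma v/3$. They are separated by an additive approximation with error $\eta=1/\lceil7q/\gamma\rceil$. A factor $1+\eta$ approximation of $1-T_0$ gives such an additive approximation. ∎

## Appendix E. Proof of Theorem 6

Apply Appendix B with $\ell=3$ to a gap coloring graph, and consider the following two-player game. The first player receives a uniform constraint and returns values of its two cells that satisfy it. The second player receives one of these cells at random and returns a value. They win if their answers agree.

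By Lemma 8(a), the value of this game for far graphs is at most a constant less than one. Raz's theorem (1998) states that if a game with bounded answer sets has value bounded away from one, its $b$-fold parallel repetition has value at most $2^{-cb}$. Here $c>0$ depends only on these two bounds.

Fix $b$. Take as groups the $b$-tuples of constraints in which no two constraints meet a common star. They form a fraction $1-O(b^2/N)\ge1/2$ of all tuples when $N$ is large. The set $V_i$ of cells of group $i$ is sparse.

A $b$-tuple $t$ of cells is *incident* to $i$ if it selects one cell from each constraint of $i$, in order. Let $P_t$ be the fraction of groups incident to $t$, so that $\sum_tP_t=2^b$. Form the dataset (6) with
$$\mathbf y_{i,a}=\sum_{t\text{ incident to }i}P_t^{-1/2}\,\mathbf e_{t,\,a|_t}.$$
Its Gram matrix is rational. Both this matrix and $\sigma^2$ can be computed in polynomial time.

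Given assignments $a_i$, let $p_t(\alpha)$ be the fraction of the groups incident to $t$ for which $a_i|_t=\alpha$. Then
$$\Big\|\frac1K\sum_i\mathbf y_{i,a_i}\Big\|^2=\sum_tP_t\sum_\alpha p_t(\alpha)^2.\tag{15}$$
For restrictions of a single assignment, this equals $2^b$. By Lemma 9(a), colorable graphs give $\sigma^2T_0\ge2^b$.

In general, (15) is at most $\sum_tP_t\max_\alpha p_t(\alpha)$. Let the first player answer by $a_i$ and the second by a most frequent $\alpha$. The last sum is then $2^b$ times their winning probability, conditioned on the first question being a group. For far graphs it is therefore at most $2^{b+1-cb}$.

An invariant representation has $w_i=1/K$, so Lemma 9(b) gives $\sigma^2T_0\le2^{b+1-cb}$. The ratio between the two cases is at least $2^{cb-1}$, which exceeds any given constant when $b$ is large. ∎
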